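\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\newcommand{\refset}{\noindent \hangindent=10pt \hangafter=1}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\qed}{\hfill $\Box$}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\head}[1]{\par\vspace{0.4cm}\noindent #1}

\begin{document}
\begin{center}
{\Large A Short Proof of Minimaxity for Predictive Densities} \\
{\Large Based on Latent Information Priors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{10pt}
\begin{center}
{\bf Summary}
\end{center}

Prediction under Kullback--Leibler loss is considered for models on a finite sample space.
Komaki (2011) proved that every predictive density is matched or improved on by a limit of
Bayesian predictive densities, and that a minimax predictive density arises as such a limit
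along priors tending to a latent information prior.
Both theorems are derived here, in full, from one elementary construction.
Unit point masses are added to an unnormalized prior until no further addition lowers a
certain nonnegative quantity by more than $1/n$.
The stopping condition is the required risk bound.
The argument uses no differentiation, no constrained optimization of priors,
and no minimax or separation theorem.
It also shows that the limiting latent information prior can be prescribed.

\section{\normalsize Introduction}

We give a short proof of the two theorems of Komaki (2011) on predicting
an unobserved variable $y$ from data $x$.

The variables $x$ and $y$ range over finite sets $\X$ and $\Y$, and they may be dependent.
Their joint density $p_\theta = (p(x,y|\theta))_{x,y}$ is known to lie in a given subset of the
probability simplex in $\mathbb{R}^{\X\times\Y}$.
This subset, with its Euclidean topology, serves as the parameter space $\Theta$.
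A predictive density $q$ assigns a probability density $q(\cdot\,;x)$ on $\Y$ to each $x\in\X$.
Its risk is
\begin{equation}
R(\theta,q) = \sum_{x,y} p(x,y|\theta) \log \frac{p(y|x,\theta)}{q(y;x)} \in [0,\infty].
\label{risk}
\end{equation}
In such sums, a term with weight zero is omitted, and a term with positive weight
and $q(y;x)=0$ equals $\infty$.
Thus $R(\theta,q)$ involves only the values $q(y;x)$ with $p(x|\theta)>0$,
and it is a continuous $[0,\infty]$-valued function of these values.

The first theorem says that the limits of Bayesian predictive densities
are an essentially complete class.
The second, which is the main one, says that one of these limits is minimax,
and that its priors can be taken to converge to a latent information prior,
that is, a maximizer of the conditional mutual information $I_{\theta,y|x}$.
Limits are needed because a maximizer may give probability zero to some $x$,
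and it then says nothing about how to predict after that $x$.

When there are no data, the second theorem is the redundancy--capacity theorem;
see Kemperman (1974), Gallager (1979), Davisson and Leon-Garcia (1980), and Haussler (1997).
With data, Komaki (2011) optimizes over priors containing a fixed component of weight $1/n$,
differentiates at the optimizers, and passes to the limit in the resulting inequalities.
Quantum analogues of his theorems were obtained by Koyama, Matsuda, and Komaki (2017) and by
Quadeer, Tomamichel, and Ferrie (2019).
For complete classes of predictive densities obtained from general decision theory,
see Brown, George, and Xu (2008).

The equality of the minimax risk and the supremum of $I_{\theta,y|x}$ has also been studied in
information theory; see Fogel and Feder (2018).
Han, Jana, and Wu (2021, Appendix A) deduce it from Fan's minimax theorem.
Bondaschi and Gastpar (2025) give a brief argument by differentiation at a maximizing prior,
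which applies when the posterior is defined at every $x$.
Bondaschi and Gastpar (2026, Theorem 2) treat general parameter sets by reduction to finite
subfamilies, and identify a minimax rule with the conditional density under a maximizing prior.
These results do not represent a minimax rule as a limit of Bayesian predictive densities
at data to which that prior gives probability zero.

The devices used below have precedents.
Inequality \eqref{add} is the one-step form of the ``be the leader'' inequality of
online learning (Kalai and Vempala, 2005).
Building a measure one point at a time is familiar from optimal design (Wynn, 1970).
Replacing a minimizer by a point that admits no substantial improvement is the idea behind
Ekeland (1974) and behind variational proofs of theorems of the alternative
(Borwein and Lewis, 2000, Section 2.2).
From Komaki (2011) we take the use of a fixed component to keep marginal probabilities positive,
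and the separate treatment of parameter values with infinite risk.
Our contribution is to combine these devices on unnormalized priors, in Lemma 2.

Section 2 contains that lemma and the complete class theorem.
Section 3 contains the minimax theorem.
In section 4, we give an example and compare the proof with the original one.

\section{\normalsize Risk bounds for limits of Bayesian predictive densities}

Our hypotheses are those of Komaki (2011).

\head{Assumption 1.} The parameter space is compact.

\head{Assumption 2.} Each $x\in\X$ has positive probability under at least one $\theta\in\Theta$.

\vspace{0.4cm}
We write $\PP$ for the set of priors, that is, Borel probability measures on $\Theta$.
Under Assumption 1, it is compact and metrizable in the topology of weak convergence.
The unit point mass at $\theta$ is denoted by $\delta_\theta$.

It is essential to allow measures of arbitrary total mass.
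For a finite measure $m$ on $\Theta$, put
\[
p_m(x,y) = \int p(x,y|\theta) \dd m(\theta), \quad
p_m(x) = \sum_y p_m(x,y), \quad
R(m,q) = \int R(\theta,q) \dd m(\theta).
\]
Define a predictive density by $q_m(y;x) = p_m(x,y)/p_m(x)$ if $p_m(x)>0$,
and $q_m(y;x) = 1/|\Y|$ otherwise.
It is unchanged when $m$ is multiplied by a positive constant.
For two finite measures $m$ and $\lambda$,
\begin{equation}
q_{m+\lambda}(y;x)
= \frac{p_m(x)\, q_m(y;x) + p_\lambda(x)\, q_\lambda(y;x)}{p_m(x)+p_\lambda(x)}
\label{mix}
\end{equation}
whenever the denominator is positive.
Let $\PP_+$ be the set of priors $\pi$ with $p_\pi(x)>0$ for all $x\in\X$.
For $\pi\in\PP_+$, the convention $1/|\Y|$ plays no role,
and $q_\pi$ is the Bayesian predictive density $p_\pi(y|x)$.

For a nonnegative array $p$ on $\X\times\Y$ with marginal $p(x)$, let
\[
H(p) = -\sum_{x,y} p(x,y)\log\frac{p(x,y)}{p(x)}
= \sum_x p(x)\log p(x) - \sum_{x,y} p(x,y)\log p(x,y).
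\]
This is a continuous function of $p$. Put
\[
I(m) = H(p_m) - \int H(p_\theta) \dd m(\theta), \qquad
D_q(m) = \sum_{x,y} p_m(x,y) \log\frac{q_m(y;x)}{q(y;x)}.
\]
The value $I(m)$ is finite, and for a prior $\pi$ it is the conditional mutual information
$I_{\theta,y|x}(\pi)$.
Both functions are homogeneous: $I(cm)=cI(m)$ and $D_q(cm)=cD_q(m)$ for $c>0$.

The first lemma is the usual decomposition of the Bayes risk (Aitchison, 1975).

\head{Lemma 1.}
We have $R(m,q) = I(m) + D_q(m) \ge I(m)$.
Equality holds if and only if $q(\cdot\,;x) = q_m(\cdot\,;x)$ for all $x$ with $p_m(x)>0$.

\head{Proof.}
Integrating $R(\theta,q) = -H(p_\theta) - \sum_{x,y} p(x,y|\theta)\log q(y;x)$
with respect to $m$ gives the identity.
The rest follows because $D_q(m)$ is the sum over $x$, with weights $p_m(x)$,
of the Kullback--Leibler divergences from $q_m(\cdot\,;x)$ to $q(\cdot\,;x)$. \qed

\vspace{0.4cm}
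In particular,
\begin{equation}
I(m+\delta_\theta) = R(m,q_{m+\delta_\theta}) + R(\theta,q_{m+\delta_\theta})
\ge I(m) + R(\theta,q_{m+\delta_\theta}).
\label{add}
\end{equation}

\head{Lemma 2.}
Let $f:\Theta\to[0,\infty]$ satisfy $I(m)\le\int f \dd m$ for every finite sum $m$
of unit point masses, repetitions being allowed.
Then there are finitely supported priors $\pi_n\in\PP_+$ such that
$q^* = \lim_{n\to\infty} q_{\pi_n}$ exists and
\[
R(\theta,q^*) \le f(\theta) \qquad (\theta\in\Theta).
\]

\head{Proof.}
Only $\theta$ in $\Theta_0 = \{\theta \mid f(\theta)<\infty\}$ needs attention.
Let $\X_0$ be the set of $x$ with $p(x|\theta)>0$ for some $\theta\in\Theta_0$.
Choose finite sums $\nu$ and $\mu$ of unit point masses, with $\nu$ carried by $\Theta_0$,
such that $p_\nu(x)>0$ on $\X_0$ and $p_\mu(x)>0$ on $\X$.
The latter choice is possible by Assumption 2.

Fix $n$, and start from $m=n\nu$.
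As long as there is a $\theta\in\Theta_0$ such that adding $\delta_\theta$ to $m$ lowers
\[
\int f \dd m - I(m)
\]
by more than $1/n$, add such a $\delta_\theta$.
The displayed quantity is finite and never negative,
so the process stops after finitely many steps, at a measure $m_n\ge n\nu$.
By \eqref{add} and the stopping condition,
\begin{equation}
R(\theta,q_{m_n+\delta_\theta}) \le I(m_n+\delta_\theta) - I(m_n) \le f(\theta) + \frac1n
\qquad (\theta\in\Theta_0).
\label{stop}
\end{equation}

Let $\pi_n\in\PP_+$ be $m_n+\mu$ divided by its total mass.
The predictive densities form a compact subset of $\mathbb{R}^{\X\times\Y}$,
so we may restrict $n$ to a subsequence along which $q_{\pi_n} = q_{m_n+\mu}$
converges to a predictive density $q^*$.

Now fix $\theta\in\Theta_0$.
If $p(x|\theta)>0$, then $p_{m_n}(x)\ge n\,p_\nu(x)\to\infty$.
For such $x$, \eqref{mix} shows that both $q_{m_n+\delta_\theta}(y;x)$ and $q_{m_n+\mu}(y;x)$
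differ from $q_{m_n}(y;x)$ by $O(1/n)$, and hence $q_{m_n+\delta_\theta}(y;x)\to q^*(y;x)$.
By the continuity noted after \eqref{risk}, letting $n\to\infty$ in \eqref{stop} gives
$R(\theta,q^*)\le f(\theta)$. \qed

\head{Theorem 1} (Komaki, 2011). Let $q$ be any predictive density.
\begin{itemize}
\item[1)]
There are priors $\pi_n\in\PP_+$, convergent in $\PP$, such that
$q^*(y;x) = \lim_{n\to\infty} p_{\pi_n}(y|x)$ exists and
$R(\theta,q^*)\le R(\theta,q)$ for all $\theta\in\Theta$.
\item[2)]
If $\hat\pi\in\PP_+$ minimizes $D_q$ over $\PP$, then
$R(\theta,p_{\hat\pi}(y|x))\le R(\theta,q)$ for all $\theta\in\Theta$.
\end{itemize}

\head{Proof.} 1)~
By Lemma 1, we can apply Lemma 2 to $f(\theta)=R(\theta,q)$.
Since $\PP$ is compact, a subsequence of the resulting priors converges.

\head{2)}~
Put $d=D_q(\hat\pi)\ge 0$.
Then $R(\theta,q)=D_q(\delta_\theta)\ge d$ for all $\theta$,
so there is nothing to prove if $d=\infty$.
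Otherwise, let $f(\theta)=R(\theta,q)-d$.
By Lemma 1 and homogeneity, $\int f \dd m - I(m) = D_q(m) - d\cdot m(\Theta)\ge0$.
Lemma 2 therefore gives $q^*$ with $R(\theta,q^*)\le R(\theta,q)-d$ for all $\theta$.
Integration yields $R(\hat\pi,q^*)\le R(\hat\pi,q)-d=I(\hat\pi)$,
and so $q^*=q_{\hat\pi}$ by Lemma 1. \qed

\section{\normalsize Minimax prediction from a latent information prior}

We call $q$ minimax if it minimizes $\sup_{\theta\in\Theta}R(\theta,q)$
among all predictive densities.
A latent information prior is a maximizer of $I = I_{\theta,y|x}$ over $\PP$.
Since $H$ is continuous, $I$ is continuous on the compact set $\PP$,
and so latent information priors exist.

The next statement contains Theorem 2 of Komaki (2011).
Part 1) is stated there for some latent information prior; we obtain it for each of them.

\head{Theorem 2.} Let $\hat\pi$ be any latent information prior.
\begin{itemize}
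\item[1)]
There are priors $\pi_n\in\PP_+$ converging to $\hat\pi$ such that
$\lim_{n\to\infty}p_{\pi_n}(y|x)$ exists and is minimax.
The minimax risk equals $I(\hat\pi)$.
\item[2)]
If $\hat\pi\in\PP_+$, then $p_{\hat\pi}(y|x)$ itself is minimax.
\end{itemize}

\head{Proof.}
Put $C=I(\hat\pi)$, which is at least $I(\delta_\theta)=0$.
By homogeneity, $I(m)\le C\,m(\Theta)$ for every finite measure $m$.
Lemma 2 with the constant function $f=C$ gives priors $\rho_n\in\PP_+$
such that $q_{\rho_n}\to q^*$ and $\sup_\theta R(\theta,q^*)\le C$.
By Lemma 1, every predictive density $q$ satisfies
\begin{equation}
\sup_{\theta\in\Theta} R(\theta,q) \ge R(\hat\pi,q) \ge I(\hat\pi) = C.
\label{lower}
\end{equation}
Hence $q^*$ is minimax, and equality holds throughout \eqref{lower} for $q=q^*$.
The equality case of Lemma 1 gives
\begin{equation}
q^*(\cdot\,;x) = q_{\hat\pi}(\cdot\,;x) \quad\mbox{whenever } p_{\hat\pi}(x)>0.
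\label{agree}
\end{equation}
This proves 2).

For 1), take
\[
\pi_n = \Bigl(1-\frac1n\Bigr)\hat\pi + \frac1n\,\rho_n \in \PP_+ .
\]
Then $\pi_n\to\hat\pi$, even in total variation.
By \eqref{mix} and \eqref{agree}, $q_{\pi_n}(\cdot\,;x)$ is, for every $x$,
a convex combination of $q^*(\cdot\,;x)$ and $q_{\rho_n}(\cdot\,;x)$;
the first weight is zero if $p_{\hat\pi}(x)=0$.
Since $q_{\rho_n}\to q^*$, we conclude that $q_{\pi_n}\to q^*$. \qed

\section{\normalsize An example and discussions}

Convergence of the priors to $\hat\pi$ does not by itself give minimaxity.
The following example shows that the direction of approach, which Lemma 2 supplies, matters.

\head{Example.}
Let $\X=\Y=\{0,1\}$ and $\Theta=\{\theta_1,\theta_2,\theta_3,\theta_4\}$,
with $p(x,y|\theta)$ given by
\[
\begin{array}{c|cccc}
(x,y) & (0,0) & (0,1) & (1,0) & (1,1) \\ \hline
\theta_1 & 1 & 0 & 0 & 0 \\
\theta_2 & 0 & 1 & 0 & 0 \\
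\theta_3 & 1/4 & 1/4 & 1/2 & 0 \\
\theta_4 & 1/4 & 1/4 & 0 & 1/2
\end{array}
\]
Here $I(\pi) = H(p_\pi) - \frac12\,\pi(\{\theta_3,\theta_4\})\log2$ and $H(p_\pi)\le\log2$.
So the only latent information prior is $\hat\pi=(\delta_{\theta_1}+\delta_{\theta_2})/2$,
the minimax risk is $\log2$, and $p_{\hat\pi}(x=1)=0$.
The risks at $\theta_1$ and $\theta_2$ force a minimax $q$ to have $q(0;0)=1/2$.
The risks at $\theta_3$ and $\theta_4$ are then $-\frac12\log q(0;1)$ and $-\frac12\log q(1;1)$,
so such a $q$ is minimax exactly when $1/4\le q(0;1)\le3/4$.
For every $0<w<1$, the priors
\[
\Bigl(1-\frac1n\Bigr)\hat\pi + \frac1n\bigl\{w\,\delta_{\theta_3}+(1-w)\,\delta_{\theta_4}\bigr\}
\qquad (n\ge2)
\]
belong to $\PP_+$ and converge to $\hat\pi$.
The limit of their predictive densities has $q(0;1)=w$,
and it is minimax only for $1/4\le w\le3/4$. \qed

\vspace{0.4cm}
The original proof rests on two lemmas about constrained sets of priors and their optimizers.
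For each theorem separately, it then differentiates along a path built from two successive
optimizers, controls the ratio of their indices,
and splits the resulting sums according to the zeros of the limiting density.
None of these steps occurs above.
Because the mass of $m_n$ grows, a unit point mass is already a small perturbation,
and the finite difference \eqref{add} takes the place of a derivative.
Because the bound in \eqref{stop} is simply $f(\theta)+1/n$,
the limit is taken at one fixed $\theta$, and no integral with a varying prior has to be controlled.

Lemma 2 makes no use of Assumption 1.
Compactness of $\Theta$ enters only through the convergence of the priors in part 1) of Theorem 1
and the existence of a latent information prior.
For any model on $\X\times\Y$ satisfying Assumption 2, Lemmas 1 and 2 show that
$f:\Theta\to[0,\infty]$ bounds the risk of some predictive density if and only if
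$I(\pi)\le\int f \dd\pi$ for all finitely supported priors $\pi$,
and that a limit of Bayesian predictive densities then meets the bound.
Essential completeness is the case in which $f$ is a risk function,
and minimaxity is the case in which $f$ is constant.

\vspace{0.5cm}
\begin{center}
References
\end{center}

{\small

\refset
Aitchison, J.~(1975). Goodness of prediction fit. {\it Biometrika}, {\bf 62}, 547--554.

\refset
Bondaschi, M.~and Gastpar, M.~(2025). The conditional regret-capacity theorem for batch universal
prediction. {\it 2025 IEEE Information Theory Workshop}. arXiv:2508.10282.

\refset
Bondaschi, M.~and Gastpar, M.~(2026). Batch universal prediction via conditional additive smoothing.
arXiv:2610.41859.

\refset
Borwein, J.~M.~and Lewis, A.~S.~(2000). {\it Convex Analysis and Nonlinear Optimization}.
Springer, New York.

\refset
Brown, L.~D., George, E.~I., and Xu, X.~(2008). Admissible predictive density estimation.
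{\it Annals of Statistics}, {\bf 36}, 1156--1170.

\refset
Davisson, L.~and Leon-Garcia, A.~(1980). A source matching approach to finding minimax codes.
{\it IEEE Transactions on Information Theory}, {\bf 26}, 166--174.

\refset
Ekeland, I.~(1974). On the variational principle.
{\it Journal of Mathematical Analysis and Applications}, {\bf 47}, 324--353.

\refset
Fogel, Y.~and Feder, M.~(2018). Universal batch learning with log-loss.
{\it 2018 IEEE International Symposium on Information Theory}.

\refset
Gallager, R.~(1979). Source coding with side information and universal coding.
Technical Report LIDS-P-937, M.I.T.

\refset
Han, Y., Jana, S., and Wu, Y.~(2021). Optimal prediction of Markov chains with and without
spectral gap. arXiv:2106.13947.

\refset
Haussler, D.~(1997). A general minimax result for relative entropy.
{\it IEEE Transactions on Information Theory}, {\bf 43}, 1276--1280.

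\refset
Kalai, A.~and Vempala, S.~(2005). Efficient algorithms for online decision problems.
{\it Journal of Computer and System Sciences}, {\bf 71}, 291--307.

\refset
Kemperman, J.~H.~B.~(1974). On the Shannon capacity of an arbitrary channel.
{\it Indagationes Mathematicae (Proceedings)}, {\bf 77}, 101--115.

\refset
Komaki, F.~(2011). Bayesian predictive densities based on latent information priors.
{\it Journal of Statistical Planning and Inference}, {\bf 141}, 3705--3715.
Statements and proofs are cited from arXiv:1009.5072.

\refset
Koyama, T., Matsuda, T., and Komaki, F.~(2017). Minimax estimation of quantum states based on the
latent information priors. {\it Entropy}, {\bf 19}, 618.

\refset
Quadeer, M., Tomamichel, M., and Ferrie, C.~(2019). Minimax quantum state estimation under
Bregman divergence. {\it Quantum}, {\bf 3}, 126.

\refset
Wynn, H.~P.~(1970). The sequential generation of $D$-optimum experimental designs.
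{\it Annals of Mathematical Statistics}, {\bf 41}, 1655--1664.

}
\end{document}
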